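# Optimal Edge Splitting for Graph Propensity Scores in the Two-Community Contextual Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph propensity score (GPS) of Dong and Kluger denoises a graph by dividing its links into two folds and predicting each fold from the other and from the node features. We determine how weak the signal can be for this scheme when both the predictor and the split are optimized. We work in the two-community contextual stochastic block model with high-dimensional features, with splits chosen independently of the data. Let $\lambda$ and $s$ be the graph and feature signal-to-noise ratios, and put $t=s+\lambda$ and $h=\sqrt{s^2+t^2}$. If $1/h+1/(h+s+t)>1$, every two-fold split leaves at least $4/9$ of the node pairs with scores of vanishing mean information. This holds for any architecture, even with $o(n)$ bits of weights trained on the whole $n$-node graph. Under the reverse strict inequality, an explicit split and a polynomial-time predictor that knows the model parameters are informative on every pair. The random split is strictly suboptimal: without features it needs $\lambda>2$, while the best split needs $\lambda>3/2$. The main tool is a sharp Nordhaus–Gaddum inequality for weighted graphs. We also find the optimal threshold for $K$ folds up to an error $O(K^{-3/2})$.

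## 1. Introduction

Self-supervised link prediction hides part of a graph and asks a model to restore it. Dong and Kluger (2023) turn this task into a rewiring method. Their graph propensity score is the conditional probability of a link given the features and a set of other links. They estimate it by splitting the links at random into two folds and predicting each from the other. Their Theorem 4.3 states that, in a block model with fixed edge probabilities, the scores converge to the true probabilities. The scores then carry more mutual information about those probabilities than the observed edges do.

It is natural to ask how far this guarantee extends toward weak signals. Two ingredients can be improved: the network and the split. With an ideal network and a random split, each pass sees half of the graph, so the required graph signal doubles. This factor may look unavoidable, since one of the two passes always sees at most half of the pairs. We show that part of it can be avoided, and we determine exactly how much.

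**Our contributions.** All statistical results concern the model of Definition 3.1 and data-independent splits.

- We find the sharp threshold for two-fold GPS to be informative on all pairs (Theorem 3.3). The lower bound covers every split and every predictor with $o(n)$ trained bits. The matching split holds out the pairs inside a core containing a fraction between $2/3$ and $1/\sqrt2$ of the nodes. It needs a small perturbation when the features carry no signal.
- We prove the extremal inequality behind this threshold (Theorem 3.5). It determines how large the spectral radii of a graph and its complement can both be after a constant is added to all entries.
- We determine the optimal $K$-fold threshold to first order in $1/K$ (Theorem 4.2). Without features, a nested split removes one third of the overhead of random splitting, and no split removes more to this order.

## 2. Related works

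**Splitting a network.** Li et al. (2020) cross-validate network models by holding out random pairs. Chen and Lei (2018) hold out the pairs inside a block of nodes, which is also the shape of our optimal fold. Wang and Wang (2026) instead divide the information within each pair. Gradina (2026) designs folds for cross-fitting with network-dependent observations, where the folds consist of nodes. Guarantees for link prediction by graph neural networks appear in Chung et al. (2024) and Chen et al. (2026). We know of no earlier threshold that is optimized over all splits of the pairs.

**Thresholds in block models.** With the whole graph observed, the threshold is $\lambda=1$ without features (Mossel et al., 2015; 2018; Massoulié, 2014). With Gaussian features it is $s+\lambda=1$ (Deshpande et al., 2018; Lu and Sen, 2023). Our Proposition 3.4 adapts established methods to a partially hidden graph. Its negative half is a second moment argument in the manner of Banks et al. (2016), extended here to trained weights. Its positive half uses self-avoiding walks and color coding, following Hopkins and Steurer (2017) and Alon et al. (1995). Weighting each observation by its $\chi^2$-information follows Abbe and Boix-Adserà (2020).

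**Nordhaus–Gaddum inequalities.** Nikiforov (2007) conjectured that the spectral radii of a graph and its complement sum to at most $4n/3+O(1)$. Terpai (2011) proved this. Cheng and Weng (2025) found the exact extremal graphs, and Agarwal et al. (2026) treat other eigenvalues. The case $s=0$ of Theorem 3.5 follows from Terpai's theorem. For $s>0$, that theorem and the triangle inequality give only the constant $s+2\lambda/3$, which is never sharp. Our proof starts from the reduction of Csikvári (2009) and then solves a time-optimal control problem.

## 3. The limit of two-fold GPS

### 3.1. Problem statement

If each node's features already reveal a constant amount about its label, any split gives informative scores. We therefore use the standard scaling in which both the graph and the features are weak.

**Definition 3.1.** (Contextual block model) *Labels $\sigma_1,\dots,\sigma_n$ and hidden feature signs $u_1,\dots,u_N$ are independent and uniform on $\{\pm1\}$. Given these, we independently observe*

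$$A_{ij}\sim\mathrm{Bernoulli}(P_{ij})\quad(i<j),\qquad X_{ia}\sim\mathcal N\big(\sqrt{\mu/n}\,\sigma_iu_a,\,1\big),$$

*where $P_{ij}=p$ if $\sigma_i=\sigma_j$ and $P_{ij}=q$ otherwise. Put $\bar p=(p+q)/2$. As $n\to\infty$, the number $\mu\ge0$ is fixed, $N/n\to\gamma\in(0,\infty)$, and*

$$\lambda_n:=\frac{n(p-q)^2}{4\bar p(1-\bar p)}\to\lambda\in(0,\infty).$$

*We write $s=\gamma\mu^2$ and $t=s+\lambda$.*

The model includes sparse and dense graphs, and both homophily and heterophily. In a sparse graph with fixed $p/q$, the ratio $\lambda$ is proportional to the average degree.

**Definition 3.2.** (Split and estimator) *A $K$-fold split is a deterministic partition $S_1,\dots,S_K$ of the node pairs. Pass $k$ observes $Y_k=(X,(A_e)_{e\notin S_k})$. An estimator with $B$ trained bits assigns to each $ij\in S_k$ a score*

$$\hat e_{ij}=f_{ij}(Y_k,W),$$

*where $W$ is any function of the full data $(X,A)$ taking at most $2^B$ values. The functions $f_{ij}$ are arbitrary. Both $W$ and $f_{ij}$ may use independent randomness.*

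The exact GPS, $\mathbb P(A_{ij}=1\mid Y_k)$, is an estimator with $B=0$. The variable $W$ represents network weights, which see the held-out fold during training. Our lower bounds apply to each realization of a random split drawn independently of the data.

Following Dong and Kluger, we evaluate a score by the mutual information $I(\hat e_{ij};P_{ij})$. For the raw edge, $I(A_{ij};P_{ij})=\Theta(1/n)$. We use two terms, with constants $c,C>0$ that do not depend on $n$.

- A set of pairs is **informative** if some polynomial-time estimator with $B=0$, given the model parameters, has $I(\hat e_{ij};P_{ij})\ge c$ on each of its pairs for all large $n$.
- A set $F$ of pairs is **blind** if, for all large $n$, all $B$, and every estimator with $B$ trained bits,

$$\frac1{n^2}\sum_{ij\in F}I(\hat e_{ij};P_{ij})\le\frac{C(B+1)}{n}.\tag{1}$$

In our results, $C$ and the required size of $n$ do not depend on the split.

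### 3.2. The sharp threshold

Put $h=\sqrt{s^2+t^2}$ and

$$\Lambda:=\Big(\frac1h+\frac1{h+s+t}\Big)^{-1}=s+\frac\lambda2+\frac{\lambda^2}{2(2h+s+t)}.\tag{2}$$

The **core split** takes $S_1$ to be the pairs inside a fixed set of $\lfloor n\Lambda/h\rfloor$ nodes, and $S_2$ to be all other pairs.

**Theorem 3.3.** (Two-fold threshold) *Consider the model of Definition 3.1.*

*(a) If $\Lambda<1$, every two-fold split has a blind set containing at least $4/9$ of all pairs. No larger absolute constant can replace $4/9$.*

*(b) If $\Lambda>1$, there is a two-fold split with both folds informative. For $s>0$ the core split works. For $s=0$ it works after an arbitrarily small fraction of the pairs is reassigned.*

The proof is in Appendix B.2.

**Optimal versus random splitting.** The uniformly random split has threshold $s+\lambda/2=1$ (Remark A.2). The last term of (2) is therefore exactly what can be gained by designing the split. It is always positive, and always smaller than the $\lambda/2$ needed to reach the threshold of the unsplit graph. In a sparse graph without features, the best split lowers the required degree by a quarter.

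Table 1: Critical values of $\lambda$, with the middle column obtained from $\Lambda=1$.

| Feature signal $s$ | Random two-fold split | Best two-fold split | Whole graph |
|---|---|---|---|
| 0 | 2.00 | 1.50 | 1.00 |
| 0.25 | 1.50 | 1.19 | 0.75 |
| 0.50 | 1.00 | 0.85 | 0.50 |
| 0.75 | 0.50 | 0.46 | 0.25 |

**Meaning of the lower bound.** On the blind set, the exact GPS improves on the mean information of the raw edges by at most a constant factor. Above the threshold it improves on it by a factor of order $n$. To get nonvanishing mean information on a blind set, an estimator needs $\Omega(n)$ trained bits. This is the order needed to store an estimate of all labels in the weights.

### 3.3. Reduction to a spectral problem

Let $J$ be the all-ones matrix, and let $\|\cdot\|$ denote the operator norm. If $M_k$ is the adjacency matrix of the pairs outside $S_k$, set

$$\rho_k=\frac1n\|sJ+\lambda M_k\|.$$

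To describe splits for all $n$ at once, we use **designs**. A design partitions $(0,1]$ into finitely many intervals and symmetrically assigns each product of two intervals, called a cell, to a fold. It induces a split by placing node $i$ at $i/n$. Let $w_k$ be the indicator of fold $k$, and let $\rho(w_k)$ be the norm of the integral operator with kernel $t-\lambda w_k$. For the induced splits, $\rho_k\to\rho(w_k)$.

**Proposition 3.4.** (Spectral criterion) *Consider the model of Definition 3.1.*

*(a) Fix $\rho<1$. Every fold with $\rho_k\le\rho$ is blind.*

*(b) Fix a design with $K\ge2$ folds and $\delta>0$. After a change of the design on a set of measure at most $\delta$, every fold that had $\rho(w_k)>1$ is informative. No change is needed if $s>0$ and every pass sees some diagonal cell.*

The proof is in Appendix A. The quality of a pass is thus measured by a spectral radius, which can be large even when few pairs are visible. With two folds, the visible pairs form a graph and its complement. This leads to the following inequality.

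**Theorem 3.5.** (Weighted Nordhaus–Gaddum inequality) *Let $s\ge0$ and $\lambda>0$. For every graph $G$ on $n$ vertices,*

$$\min\big\{\|sJ+\lambda A_G\|,\ \|sJ+\lambda A_{\overline G}\|\big\}\le\Lambda n.$$

*The design whose first fold is $(0,\Lambda/h]^2$ has $\rho(w_1)=\rho(w_2)=\Lambda$, so the constant is sharp.*

The proof is in Appendix B.1. We reduce to graphs built by adding one dominating or isolated vertex at a time. Each addition pushes one of the two matrices toward criticality faster than the other. The quickest way to make both critical is to favor one matrix first and then switch exactly once, which produces the core split.

## 4. More than two folds

For $K\ge2$, let $\Lambda_K$ be the supremum of $\min_k\rho(w_k)$ over all $K$-fold designs. Theorem 3.5 gives $\Lambda_2=\Lambda$.

**Corollary 4.1.** *Fix $K$ in the model of Definition 3.1. If $\Lambda_K>1$, some $K$-fold split has all folds informative. If $\Lambda_K<1$, every $K$-fold split has a blind fold containing a fraction at least $(t-\Lambda_K)/\lambda-1/n$ of the pairs.*

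**Theorem 4.2.** (Many folds) *With an absolute implied constant,*

$$\Lambda_K=t-\frac1K\Big(\lambda-\frac{\lambda^2}{3t}\Big)+O\big(tK^{-3/2}\big).$$

The proofs are in Appendix C. The construction orders the nodes, cuts them into $K$ groups of suitable sizes, and assigns each pair to the group of its later endpoint.

**The cost of $K$ passes.** For random splitting the corresponding quantity is $t-\lambda/K$. Without features, random splitting therefore has critical value $\lambda=K/(K-1)$. The optimal critical value is $1+\frac{2}{3K}+O(K^{-3/2})$.

## 5. Conclusions

In the two-community contextual block model, the two-fold structure of GPS has an exact statistical cost. A better split lowers this cost to the value given by (2). No architecture with $o(n)$ trained bits lowers it further.

**Limitations of the model.** We treat two symmetric communities and leave the critical case $\Lambda_K=1$ open. Splits that depend on the features or on observed edges are not covered. For $K\ge3$ we determine $\Lambda_K$ only asymptotically.

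**Limitations of the criterion.** The lower bound concerns held-out scores, which define GPS and enter its training loss. It does not apply to a later pass that sees the whole graph. The core split optimizes the threshold, and we do not claim that it maximizes accuracy far above the threshold.

# Appendix

We use throughout that the norm of a symmetric nonnegative matrix or kernel equals its largest eigenvalue and is monotone in its entries.

## A. Proof of Proposition 3.4

### A.1. Preliminaries

The variable $P_{ij}$ is a bijective function of the uniform sign $\sigma_i\sigma_j$. For any observation $O$, Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give

$$\tfrac12\,\mathbb E\big[\mathbb E[\sigma_i\sigma_j\mid O]^2\big]\le I(O;P_{ij})\le\mathbb E\big[\mathbb E[\sigma_i\sigma_j\mid O]^2\big].\tag{3}$$

Fix a pass and write $Y=Y_k$, $M=M_k$. Call the nodes and the feature coordinates *sites*, with signs $\xi=(\sigma,u)$. Each coordinate $Y_e$ belongs to a pair of sites $e=\{x,y\}$, and its law depends only on $\xi_e=\xi_x\xi_y$.

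Put $m_e=\mathbb E[\xi_e\mid Y_e]$, with $m_e=0$ for unobserved pairs. Let $\mathbb Q$ be the product of the marginal laws of the $Y_e$. By Bayes' rule, the density of $Y$ given $\xi$ with respect to $\mathbb Q$ is

$$L_\xi=\prod_e(1+\xi_em_e).$$

We have $\mathbb E_{\mathbb Q}m_e=0$. With $H_e=\mathbb E_{\mathbb Q}m_e^2$, it follows that

$$\mathbb E[m_e\mid\xi]=\xi_eH_e,\qquad\mathbb E[m_e^2\mid\xi]=H_e+\xi_e\,\mathbb E_{\mathbb Q}m_e^3.\tag{4}$$

For a visible node pair, $H_e=\lambda_n/n$. For a node and a feature, $m_e=\tanh(\sqrt{\mu/n}\,X_e)$, so $H_e=\phi_n$ with $n\phi_n\to\mu$.

Regard $H$ as a symmetric matrix with zero diagonal, and put $s_n=nN\phi_n^2\to s$. For $z>0$, taking the Schur complement of the feature block in $zI-H$ gives

$$\|H\|\le z\iff\tfrac1n\|(s_n/z)J+\lambda_nM\|\le z.$$

This has two consequences for large $n$, uniformly in $M$.

- If $\rho_k\le\rho<1$ and $z\in(\sqrt\rho,1)$, the normalized norm on the right is at most $\rho/z+o(1)<z$. Hence $\|H\|\le z<1$.
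- If $\rho_k\ge\rho>1$ and $z\in(1,\sqrt\rho)$, it is at least $\rho/z-o(1)>z$. Hence $\|H\|>z>1$.

### A.2. Proof of part (a)

**Lemma A.1.** *Let $V$ be symmetric and nonnegative with zero diagonal and $\|V\|<1$. For independent uniform signs $\eta_x$, with $\eta_e=\eta_x\eta_y$,*

$$\mathbb E\exp\Big(\sum_eV_e\eta_e\Big)\le\exp\frac{\|V\|_F^2}{1-\|V\|}.$$

*Proof.* Write $e^{V_e\eta_e}=\cosh(V_e)(1+\eta_e\tanh V_e)$. The product of the hyperbolic cosines is at most $\exp(\|V\|_F^2/4)$.

Expand the remaining product. Only edge sets with all degrees even have nonzero expectation, and each is an edge-disjoint union of cycles. Since $\tanh V_e\le V_e$, the expectation is at most

$$\prod_{\text{cycles }\mathcal C}\Big(1+\prod_{e\in\mathcal C}V_e\Big)\le\exp\sum_{d\ge3}\operatorname{tr}V^d\le\exp\frac{\|V\|_F^2\,\|V\|}{1-\|V\|}.$$

Multiplying the two bounds proves the lemma. □

We have $\|H\|\le z<1$. Put $\varepsilon=(1-z)/2$. For two sign configurations $\xi,\xi'$, let $\omega=n^{-1}\sum_i\sigma_i\sigma_i'$, and define

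$$D(Y)=\mathbb E_{\xi,\xi'}\big[L_\xi L_{\xi'}e^{\varepsilon n\omega^2/2}\big],$$

where $\xi,\xi'$ are independent and uniform. With $\eta_x=\xi_x\xi'_x$,

$$\mathbb E_{\mathbb Q}L_\xi L_{\xi'}=\prod_e(1+H_e\eta_e)\le e^{\sum_eH_e\eta_e},\qquad\frac{n\omega^2}2=\frac12+\frac1n\sum_{i<j}\eta_i\eta_j.$$

Let $V$ be $H$ with $\varepsilon/n$ added on all pairs of distinct nodes. Then $\|V\|\le1-\varepsilon$ and $\|V\|_F=O(1)$. Lemma A.1 gives $\mathbb E_{\mathbb Q}D\le C_0$ for a constant $C_0$.

Condition on any independent randomness used by the estimator. Let $\psi_w=\mathbb P(W=w\mid\xi,Y)\le1$ and $Z_w=\mathbb E_\xi[L_\xi\psi_w]$. Then $Z_w$ is the density of $(Y,W)$ with respect to $\mathbb Q$ times counting measure. The posterior of $\xi$ has density $L_\xi\psi_w/Z_w$ with respect to the uniform law.

Write $\langle\cdot\rangle$ for the average over two independent posterior samples. Since $\psi_w\le1$, we have $\langle e^{\varepsilon n\omega^2/2}\rangle\le D/Z_w^2$. Two applications of Jensen's inequality give

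$$\exp\Big(\frac{\varepsilon n}4\mathbb E\langle\omega^2\rangle\Big)\le\mathbb E\Big[\langle e^{\varepsilon n\omega^2/2}\rangle^{1/2}\Big]\le\sum_w\mathbb E_{\mathbb Q}\sqrt D\le2^B\sqrt{C_0}.$$

Thus $\mathbb E\langle\omega^2\rangle\le C(B+1)/n$. Finally,

$$\langle\omega^2\rangle=\frac1{n^2}\sum_{i,j}\mathbb E[\sigma_i\sigma_j\mid Y,W]^2,$$

so (3) and data processing yield (1). □

### A.3. Proof of part (b)

**Step 1: connectivity.** Group the sites into blocks, one for each interval of the design and one for the features. Discard the features if $\mu=0$. For a given pass, join two blocks if the pairs between them are observed. We need this block graph to be connected and to have a loop. That already holds if $s>0$ and a diagonal cell is visible.

Otherwise, take a large odd integer $L>2K$. Divide each interval into $L$ equal parts labeled by $\mathbb Z_L$. Reassign a cell with labels $a,b$ to fold $k$ whenever $a+b\in\{2k-1,2k\}$ modulo $L$. Each row of the design changes on a set of measure at most $2K/L$. So each $\rho(w_k)$ changes by at most $2K\lambda/L$, and values above $1$ remain above $1$ for large $L$.

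Since $K\ge2$, each pass now sees all cells with $a+b\in\{d,d+1\}$ for some $d$. The steps $a\to d-a\to a+1$ connect all node blocks, and a solution of $2a=d$ gives a loop.

**Step 2: walk counts.** Fix a fold with $\rho(w_k)>1$. Let $\tilde H$ be $H$ with its diagonal filled in so that it is constant on products of blocks. By Section A.1, $\varrho:=\|\tilde H\|\ge z>1$ for a fixed $z$ and all large $n$.

The quotient matrices of $\tilde H$ converge to a primitive matrix, so their Perron vectors converge to a positive vector. All row sums of $\tilde H^d$ are therefore within constant factors of $\varrho^d$, uniformly in $d$. The entries of $\tilde H$ are $O(1/n)$, and those of a fixed power $\tilde H^{d_0}$ are $\Omega(1/n)$. Hence

$$(\tilde H^d)_{xy}\le C\varrho^d/n\quad(d\ge1),\qquad(\tilde H^d)_{xy}\ge c\varrho^d/n\quad(d\ge d_0).\tag{5}$$

**Step 3: first moment.** Fix $i\ne j$ and put $\ell=\lceil\log n/\log z\rceil$. Below, $\pi$ and $\pi'$ range over self-avoiding paths of length $\ell$ from $i$ to $j$ on the sites. For an edge set $F$, write $m(F)=\prod_{e\in F}m_e$ and $H(F)=\prod_{e\in F}H_e$. Put $Z=\sum_\pi m(\pi)$. By (4),

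$$E_1:=\mathbb E[\sigma_i\sigma_jZ]=\sum_\pi H(\pi).$$

Among the walks with a given sequence of blocks, a fraction $1-O(\ell^2/n)$ are self-avoiding. So (5) gives $E_1\ge c\varrho^\ell/(2n)\ge c/2$.

**Step 4: second moment.** The symmetric difference of $\pi$ and $\pi'$ has all degrees even, so the product of the $\xi_e$ over it equals $1$. Their intersection is a forest, so the $\xi_e$ on it are independent and uniform. Thus (4) gives

$$\mathbb E[m(\pi)m(\pi')]=H(\pi)H(\pi'\setminus\pi)\ge0.\tag{6}$$

Fix $\pi$. A path $\pi'\ne\pi$ consists of $a\ge1$ maximal runs of edges outside $\pi$, alternating with $a+1$ subpaths of $\pi$. The first and last of these subpaths may have length zero, and they are determined by their lengths. Each other subpath is determined by its length, starting site and direction.

Given the subpaths, the lengths of the outside runs can be chosen in at most $\ell^{a-1}$ ways. The total weight of each outside run is bounded by (5). Summing the resulting geometric series over the lengths of the shared subpaths gives

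$$\sum_{\pi'}H(\pi'\setminus\pi)\le1+\varrho^\ell\sum_{a\ge1}\Big(\frac Cn\Big)^a\frac{\big(2\ell(\ell+1)\big)^{a-1}}{(1-1/z)^{a+1}}=1+O(\varrho^\ell/n)=O(E_1).$$

Therefore $\mathbb EZ^2=O(E_1^2)$.

**Step 5: computation.** Color the sites independently and uniformly with $\ell+1$ colors. A path receives distinct colors with probability $\theta\ge e^{-\ell-1}$. Take $\lceil1/\theta\rceil$ independent colorings. Let $\chi_\pi$ be the fraction of them in which $\pi$ has distinct colors, divided by $\theta$. Then $\mathbb E\chi_\pi=1$ and $\mathbb E\chi_\pi^2\le2$.

Set $\hat e_{ij}=\sum_\pi\chi_\pi m(\pi)$. Dynamic programming over the endpoint and the set of used colors computes it in time $e^{O(\ell)}\mathrm{poly}(n)=\mathrm{poly}(n)$. We have $\mathbb E[\sigma_i\sigma_j\hat e_{ij}]=E_1$, and the nonnegativity in (6) gives $\mathbb E\hat e_{ij}^2\le2\,\mathbb EZ^2$. By (3) and Cauchy–Schwarz,

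$$I(\hat e_{ij};P_{ij})\ge\frac{E_1^2}{2\,\mathbb E\hat e_{ij}^2}=\Omega(1),$$

uniformly in $i,j$. □

**Remark A.2.** (Random splits) Assign the pairs to $K$ folds independently and uniformly. Then $\|M_k-\mathbb EM_k\|=o(n)$ in probability, so $\rho_k\to t-\lambda/K$. If this limit is below $1$, part (a) applies to all folds with probability tending to one.

If the limit exceeds $1$, treat the hiding of a pair as an erasure in its observation. Then $H_e=(1-1/K)\lambda_n/n$ on all node pairs, and Steps 2–5 apply. Conditioning on the fold of $ij$ has no effect, because the paths do not use the pair $ij$.

## B. Proofs for two folds

### B.1. Proof of Theorem 3.5

By continuity, we may assume $s>0$.

**Step 1: reduction to threshold graphs.** This step is the argument of Csikvári (2009), based on the Kelmans operation. Given vertices $i,j$, call a third vertex a *private neighbor* of $i$ if it is adjacent to $i$ and not to $j$, and vice versa.

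Suppose both $i$ and $j$ have private neighbors. Moving all those of $j$ to $i$, or all those of $i$ to $j$, gives isomorphic graphs. Take a nonnegative top eigenvector of $sJ+\lambda A_G$ and move toward the vertex with the larger entry. The quadratic form does not decrease, so the norm does not decrease under either move. The complement undergoes a move of the same kind, so its norm does not decrease either.

Each move strictly increases the sum of squared degrees of $G$. We may therefore assume that no two vertices both have private neighbors. This property passes to induced subgraphs.

In such a graph, any non-neighbor $y$ of a maximum-degree vertex $x$ is isolated. Indeed, a neighbor of $y$ would have $y$ as a private neighbor relative to $x$, and hence a larger degree than $x$. So there is always a dominating or an isolated vertex. Removing such vertices in turn, we can order the vertices so that each is adjacent to all or none of the earlier ones.

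Put $g_i=t$ in the first case and $g_i=s$ in the second. The $(i,j)$ entry of $sJ+\lambda A_G$ is at most $g_{\max(i,j)}$. The same holds for the complement with $\bar g=s+t-g$.

Fix $T<1/\Lambda$. Regard $g$ and $\bar g$ as step functions on $[0,T]$ with steps of length $T/n$. It suffices to show that one of the kernels $g(\max(x,y))$ and $\bar g(\max(x,y))$ has norm at most $1$ on $L^2[0,T]$. One of the two matrices then has norm at most $n/T$, and we let $T\uparrow1/\Lambda$.

**Step 2: a differential equation for the norm.** Put $\kappa=s/t$. Define a continuous function $r$ by

$$r(0)=1,\qquad r'=\begin{cases}-\lambda&\text{where }g=t,\\-\lambda r^2&\text{where }g=s,\end{cases}\tag{7}$$

until it reaches $\kappa$. Define $\bar r$ from $\bar g$ in the same way. We claim that if $r$ does not reach $\kappa$ on $[0,T]$, the kernel $g(\max(x,y))$ has norm at most $1$.

Let $R=(1-r)/(tr-s)$. Then $1+tR=\lambda/(tr-s)$ and $1+sR=\lambda r/(tr-s)$, so (7) becomes

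$$R(0)=0,\qquad R'=(1+gR)^2.$$

In particular $R(x)\ge x$. For $f\in L^2[0,T]$, put $F(x)=\int_0^xf$. The quadratic form of the kernel at $f$ is $2\int_0^TgfF$. Almost everywhere,

$$f^2-2gfF-\Big(\frac{F^2}R\Big)'=\Big(f-\Big(g+\frac1R\Big)F\Big)^2\ge0.$$

Also $F(x)^2/R(x)\le\int_0^xf^2\to0$ as $x\downarrow0$. Integration gives $2\int gfF\le\int f^2$, which proves the claim.

It remains to show that $r$ and $\bar r$ cannot both reach $\kappa$ by time $T$.

**Step 3: simultaneous arrival.** Suppose they do, at times $\tau$ and $\bar\tau$. By symmetry assume $\tau\le\bar\tau\le T$. For $\zeta\in[0,\bar\tau]$, replace $(g,\bar g)$ by $(s,t)$ on $(\zeta,\infty)$. The arrival times become

$$\bar\tau(\zeta)=\zeta+\frac{\bar r(\zeta)-\kappa}\lambda,\qquad\tau(\zeta)=\begin{cases}\zeta+\big(1/\kappa-1/r(\zeta)\big)/\lambda,&\zeta\le\tau,\\\tau,&\zeta\ge\tau.\end{cases}$$

Both are continuous in $\zeta$, and $\bar\tau(\zeta)\le\bar\tau$ because $|\bar r'|\le\lambda$. Moreover $\tau(0)>\bar\tau(0)$, while $\tau(\bar\tau)\le\bar\tau(\bar\tau)$. Some $\zeta$ therefore makes both functions reach $\kappa$ at one time $\tau_*\le T$. We work with this choice.

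**Step 4: the minimal time.** On $[0,\tau_*]$, define

$$\alpha=\frac{\bar r}{1+r\bar r},\qquad\beta=\frac r{1+r\bar r}.$$

Thus $1/\alpha=r+1/\bar r$ and $1/\beta=\bar r+1/r$. Where $g=t$, equation (7) gives

$$\alpha'=0,\qquad\beta'=-\lambda\frac{1-r\bar r}{1+r\bar r}=-\lambda\sqrt{1-4\alpha\beta}.$$

Where $g=s$, the roles of $\alpha$ and $\beta$ are exchanged. So both move monotonically from $1/2$ down to $\nu:=\kappa/(1+\kappa^2)=st/h^2$. Their sum $v=\alpha+\beta$ satisfies $v'=-\lambda\sqrt{1-4\alpha\beta}$ in both cases.

The inequalities $(\frac12-\alpha)(\frac12-\beta)\ge0$ and $(\alpha-\nu)(\beta-\nu)\ge0$ give, respectively,

$$1-4\alpha\beta\le2(1-v),\qquad1-4\alpha\beta\le1-4\nu(v-\nu).$$

Use the first for $v\ge\nu+\frac12$ and the second for smaller $v$. Then

$$\begin{aligned}\lambda\tau_*&\ge\int_{\nu+1/2}^1\frac{dv}{\sqrt{2(1-v)}}+\int_{2\nu}^{\nu+1/2}\frac{dv}{\sqrt{1-4\nu(v-\nu)}}\\&=\sqrt{1-2\nu}\,\Big(1+\frac1{1+\sqrt{1+2\nu}}\Big).\end{aligned}$$

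Since $\sqrt{1-2\nu}=\lambda/h$ and $\sqrt{1+2\nu}=(s+t)/h$, we obtain

$$\tau_*\ge\frac1h+\frac1{h+s+t}=\frac1\Lambda>T.$$

This contradiction proves the inequality.

**Step 5: sharpness.** The core has measure $\Lambda/h$, and its complement has measure $\Lambda/(h+s+t)$. Consider a function equal to $hx$ on the core and to $(h+s+t)y$ outside it.

For the kernel equal to $t$ on the core square and $s$ elsewhere, this function has eigenvalue $\Lambda$ exactly when

$$(h-t)x=sy,\qquad(h+t)y=sx.$$

As $h^2-t^2=s^2$, the pair $(x,y)=(h+t,s)$ is a solution. Exchanging $s$ and $t$ gives the solution $(h+s,t)$ for the other kernel. Both eigenfunctions are positive, so both norms equal $\Lambda$. □

### B.2. Proof of Theorem 3.3

Part (b) follows from the sharpness statement in Theorem 3.5 and Proposition 3.4(b).

For part (a), we first check that

$$5s^2+4t^2\le9\Lambda^2.\tag{8}$$

By homogeneity take $h=1$, and put $y=s+t\in[1,\sqrt2]$. Then $\Lambda=(y+1)/(y+2)$ and $t^2-s^2=y\sqrt{2-y^2}$. Inequality (8) becomes

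$$18\Big(\frac{y+1}{y+2}\Big)^2+y\sqrt{2-y^2}\ge9.$$

Both summands are concave on $[1,\sqrt2]$, and equality holds at both endpoints. This proves (8).

Now let $\Lambda<1$. By Theorem 3.5 we may assume $\rho_1\le\Lambda$, so $S_1$ is blind. If it contains at least $4/9$ of the pairs, we are done. Otherwise pass 2 sees fewer than $4/9$ of the pairs, and the Frobenius norm gives

$$\rho_2^2\le s^2+\tfrac49(t^2-s^2)\le\Lambda^2.$$

In that case both folds are blind.

To see that $4/9$ is optimal, take $s=0$ and $1<\lambda<3/2$. Let the first fold be $(0,b]^2$ with $b$ slightly above $1/\lambda$. Then $\rho(w_2)=\lambda b>1$. Proposition 3.4(b) gives an informative fold whose share of the pairs is arbitrarily close to $1-\lambda^{-2}$. This share tends to $5/9$ as $\lambda\uparrow3/2$. □

## C. Proofs for $K$ folds

### C.1. Proof of Corollary 4.1

The first assertion is Proposition 3.4(b).

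For the second, turn a split into a design with $n$ equal intervals, assigning the diagonal cells arbitrarily. Entrywise comparison gives $\rho_k\le\rho(w_k)$. Some fold therefore has $\rho_k\le\Lambda_K<1$ and is blind. Testing on the constant vector gives $\rho_k\ge t-\lambda(2|S_k|+n)/n^2$, which yields the bound on its size. □

### C.2. Proof of Theorem 4.2

By homogeneity take $t=1$, so that $\lambda\le1$. We may assume $K\ge32$. For a fold $w$, let $d(x)=\int w(x,y)\,dy$ and $m=\int d$.

**Lemma C.1.** *If $m\le2/K$, then $\rho(w)=1-\lambda m+\lambda^2\|d\|_2^2+O(K^{-3/2})$.*

*Proof.* Write $\rho=\rho(w)$. We have $1-2/K\le\rho\le1$, $\|w\|\le\sqrt m\le1/4$ and $\|d\|_2^2\le m$. In particular $\rho I+\lambda w$ is invertible.

A top eigenfunction $f$ satisfies $(\rho I+\lambda w)f=\langle\mathbf 1,f\rangle\mathbf 1$. Hence $\langle\mathbf 1,f\rangle\ne0$ and $\langle\mathbf 1,(\rho I+\lambda w)^{-1}\mathbf 1\rangle=1$. Applying the resolvent identity twice gives

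$$\rho=1-\frac{\lambda m}\rho+\frac{\lambda^2}\rho\big\langle d,(\rho I+\lambda w)^{-1}d\big\rangle.$$

The lemma follows from $1/\rho=1+O(1/K)$ and $\|(\rho I+\lambda w)^{-1}-I\|=O(K^{-1/2})$. □

**Upper bound.** Fix a design. If some $\rho(w_k)\le1-\lambda/K$, there is nothing to prove. Otherwise, for every $k$,

$$(1-\lambda/K)^2\le\iint(1-\lambda w_k)^2\le1-\lambda m_k,$$

so $m_k\le2/K$. Since $\sum_km_k=1$, averaging Lemma C.1 over $k$ reduces the upper bound to

$$\sum_k\|d_k\|_2^2\le\frac13+\sqrt{2/K}.\tag{9}$$

To prove (9), orient each pair fractionally according to the degrees in its own fold. Where $w_k(x,y)=1$, set

$$o(x,y)=\frac{d_k(x)}{d_k(x)+d_k(y)}.$$

Then $o(x,y)+o(y,x)=1$. Put $d_k^+(x)=\int w_k(x,y)\,o(x,y)\,dy$ and $d_k^-=d_k-d_k^+$. The harmonic mean is at most the geometric mean, so

$$2\int d_kd_k^-=\iint w_k(x,y)\frac{2d_k(x)d_k(y)}{d_k(x)+d_k(y)}\le\big\langle\sqrt{d_k},w_k\sqrt{d_k}\big\rangle\le\sqrt{2/K}\;m_k.$$

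Since $d_k^2\le(d_k^+)^2+2d_kd_k^-$, it follows that

$$\sum_k\|d_k\|_2^2\le\int\Big(\sum_kd_k^+\Big)^2+\sqrt{2/K}=\iiint o(x,y)\,o(x,z)+\sqrt{2/K}.$$

We finish with the classical count of triples in a tournament (Kendall and Babington Smith, 1940). Orient the three pairs of a triple independently according to $o$. At most one point beats both others, so

$$o(x,y)o(x,z)+o(y,x)o(y,z)+o(z,x)o(z,y)\le1.$$

The triple integral is therefore at most $1/3$, which proves (9).

**Lower bound.** Let $\Phi(b)=\lambda b^2-\lambda^2b^3/3$, so that $\Phi'(b)\ge\lambda b$ on $[0,1]$. Choose $0=b_0<\dots<b_K=1$ with $\Phi(b_k)=k\Phi(1)/K$. Assign $(x,y)$ to fold $k$ when $\max(x,y)\in(b_{k-1},b_k]$. Then

$$m_k=b_k^2-b_{k-1}^2\le\frac{2\Phi(1)}{\lambda K}\le\frac2K.$$

For $x\in(b_{k-1},b_k]$ we have $d_k(x)=b_k\ge x$, so $\|d_k\|_2^2\ge(b_k^3-b_{k-1}^3)/3$. Lemma C.1 gives, for every $k$,

$$\rho(w_k)\ge1-\big(\Phi(b_k)-\Phi(b_{k-1})\big)-O(K^{-3/2})=1-\frac{\lambda-\lambda^2/3}K-O(K^{-3/2}).$$

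This matches the upper bound. □
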